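# How Far Mendelson's Lower Bound on the Stability Region of Redundancy-$d$ Can Be Improved When $1\ll d\ll K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Redundancy-$d$ (R($d$)), each job sends tasks to $d$ out of $K$ FIFO servers, chosen at random, and leaves once one task is done. Mendelson proved that the system is stable below an explicit arrival rate $\lambda_{lb}$. This rate depends on the service times only through $m_1,\dots,m_d$, where $m_k$ is the expected minimum of $k$ task sizes.

We determine how much this guarantee can be improved for large $d$. For all exchangeable service times with finite variance, the system is stable below $(\kappa_0-o(1))\lambda_{lb}$ as $d\to\infty$ and $K/d\to\infty$, where $\kappa_0\approx1.968$ is an explicit integral. A construction with widely separated job sizes shows that no larger constant works.

We also identify the best guarantee that any function of $m_1,\dots,m_d$ can give as $K\to\infty$, up to a factor $1+O(\log\log d/\log d)$. This holds uniformly over the interior of the cone generated by the expected minima of conditionally i.i.d. tasks.

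**Index Terms.** Redundancy routing, job cancellation, stability, extremal distributions, negative association.

## I. Introduction

Replicating a job protects it against long queues and slow servers, but work spent on copies that are later cancelled is lost. A system that is stable without replication may therefore become unstable with it.

We study the R($d$) scheme. There are $K$ servers, each with a FIFO queue. An arriving job places one task at each of $d$ randomly chosen servers, and all its tasks are removed when the first of them is completed. The task sizes $B_1,\dots,B_d$ may be dependent. Let $\lambda^*$ be the arrival rate up to which the system is stable, and let $m_k=\mathbb E[B_1\wedge\dots\wedge B_k]$.

Explicit values of $\lambda^*$ are rare. It equals $K/m_1$ for independent exponential tasks [2] and $1/m_d$ when $d=K$ [3]. For identical exponential tasks it is the throughput of a saturated system [4], and Stolyar [5] gives an implicit characterization for general exchangeable tasks. Raaijmakers and Borst [6] compare different degrees of replication under ageing assumptions. A survey is given in [7].

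For general distributions we know of two closed form guarantees. The first is $\lambda^*\ge1/m_d$ [3], which does not grow with $K$. The second, due to Mendelson [1], is $\lambda^*\ge\lambda_{lb}$, where

$$
\lambda_{lb}=\frac{K}{\sum_{j=0}^dP_j\,(m_1+\dots+m_{d-j}+j\,m_d)},\qquad P_j=\frac{\binom{K-d}{d-j}\binom dj}{\binom Kd}. \tag{1}
$$

The simulations in [1] show a gap between $\lambda_{lb}$ and $\lambda^*$. For exponential tasks and $K\gg d$ the gap is a factor of about $\ln d$. We ask how much of it can be removed without knowing more about the service times.

Our first main result says that, for $1\ll d\ll K$, the bound (1) can be multiplied by

$$
\kappa_0=\int_0^1\ \inf_{\theta>0}\frac{e^{\theta u}(1-e^{-\theta})}{\theta u}\ \mathrm du\approx1.968,
$$

and by no larger constant.

For particular values of $\bar m=(m_1,\dots,m_d)$, other formulas do much better. Our second main result finds the best one, to first order in $d$. Let $\bar c$ range over the vectors for which $\sum_kc_kp^{k-1}$ is positive on $[0,1]$, and put

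$$
\Lambda(\bar m)=\sup_{\bar c}\ \frac1{d\sum_kc_km_k}\int_{1/d}^1\ \inf_{0<p\le1}\frac{\sum_kc_kp^{k-1}}{(1-u+pu)^{d-1}}\ \frac{\mathrm du}u .
$$

Informally, as $K\to\infty$, the smallest threshold among distributions with expected minima $\bar m$ is $K\Lambda(\bar m)$, up to a factor $1+O(\ln\ln d/\ln d)$. The error is uniform over the interior of the cone generated by conditionally i.i.d. tasks.

Both results are asymptotic in $d$, and they do not determine the best constant for a fixed $d$ such as $d=2$. They follow from two propositions that hold for every $d\ge2$. One is a stability guarantee, proved with a potential that weights the workloads by rank. The other constructs distributions with a small threshold.

Section II describes the model. Section III states, discusses and proves the results. Section IV evaluates the constants.

We write $[K]=\{1,\dots,K\}$ and $[x]^+=x\vee0$. Inequalities between vectors, and the addition of a scalar to a vector, are coordinatewise.

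## II. Redundancy routing model

We use the discrete time model of [1], with $2\le d\le K$.

**Arrival and routing.** In each slot a job arrives with probability $\lambda\in(0,1)$. It is sent to a uniformly chosen set $G\subset[K]$ of size $d$.

**Service time distribution.** A job carries a vector $\bar B=(B_1,\dots,B_K)$ of positive integers, and its task at server $i\in G$ has size $B_i$. Arrivals, sets and size vectors are mutually independent and i.i.d. over slots. We call the distribution of $\bar B$ *admissible* if it is invariant under permutations, $\mathbb E[B_1^2]<\infty$, and $m_d>K$.

The last condition is the time scaling convention of [1]. The homogeneity assumption of [1] is written for increasing index sequences only. We use full permutation invariance, which is what allows the servers to be relabelled.

**Workload.** A job $(G,\bar B)$ changes a workload vector $\bar x$ to $T\bar x$, where

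$$
(T\bar x)_i=\begin{cases}x_i\vee M,&i\in G,\\ x_i,&i\notin G,\end{cases}\qquad M=\min_{j\in G}(x_j+B_j).
$$

The workload process starts at $\bar W(0)=0$. It satisfies $\bar W(t)=[T\bar W(t-1)-1]^+$ if a job arrives in slot $t$, and $\bar W(t)=[\bar W(t-1)-1]^+$ otherwise. It is an irreducible aperiodic Markov chain on the states reachable from $0$. We call it *stable* if it is positive recurrent, and set

$$
\lambda^*=\sup\{\lambda_0\in[0,1]:\bar W\text{ is stable for every }\lambda\in(0,\lambda_0)\}.
$$

**The free process.** Let $\bar V(n)$ be the result of applying $n$ independent jobs to $0$, with no service. This also makes sense when some sizes are zero. The map $T$ is nondecreasing in $\bar x$ and in $\bar B$, and it commutes with adding a constant to $\bar x$.

Parts (a) and (b) of the next proposition are a form of the saturation rule [8]. Stronger tightness results related to (c) appear in [5]. We include the short proofs.

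**Proposition II.1.** *Let $\bar B$ be admissible and let $v>0$.*

*(a) If $\limsup_n n^{-1}\mathbb E[\max_iV_i(n)]\le v$, then $\lambda^*\ge1/v$.*

*(b) If $\mathbb E[\min_iV_i(n)]\ge nv$ for some $n\ge1$, then $\lambda^*\le1/v$.*

*(c) $\mathbb E[\max_iV_i(n)-\min_iV_i(n)]=O(\sqrt n)$ as $n\to\infty$.*

*Proof.* Let $N_t$ be the number of arrivals in $t$ slots.

(a) Each job adds at least $\min_{j\in G}B_j$ to $\sum_iV_i$, so $v\ge m_d/K>1$. Let $\lambda<1/v$. For a large fixed $t$ we have $\mathbb E[\max_iV_i(N_t)]\le t-1$. Start $\bar W$ from a state whose largest coordinate is $h$. By induction, $\bar W(s)\le (h\vee t)-s+\bar V(N_s)$ for $s\le t$. The $t$-step drift of $\max_iW_i$ is therefore finite everywhere and at most $-1$ when $h\ge t$. Foster's criterion gives stability.

(b) The variable $\min_iV_i(kn)$ dominates a sum of $k$ independent copies of $\min_iV_i(n)$. Also $\bar W(t)\ge\bar V(N_t)-t$. If $\lambda v>1$, the law of large numbers shows that $\bar W$ is transient.

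(c) Let $A_i=(T\bar x)_i-x_i$. As observed in [1], $x_i\le x_j$ implies $\mathbb E[A_i]\ge\mathbb E[A_j]$. Indeed, $A_i\ge A_j$ when both servers are chosen. When only $i$ is chosen, $A_i=B_i\wedge[M'-x_i]^+$, where $M'$ is the minimum of $x_k+B_k$ over the other chosen servers. Exchanging $i$ and $j$ compares this with the case where only $j$ is chosen.

Let $\hat x$ be the average of the $x_i$. Chebyshev's sum inequality gives $\sum_i(x_i-\hat x)\mathbb E[A_i]\le0$. Hence one job increases $\sum_i(x_i-\hat x)^2$ by at most $\sum_i\mathbb E[A_i^2]\le d\,\mathbb E[B_1^2]$ in expectation, and (c) follows. ∎

## III. Main results

### A. Statements

For $p\in(0,1]$ and $u\in[0,1]$, let

$$
y(p,u)=1-(1-p)u,\qquad g(p,u)=(d+1)\,y(p,u)^{d-1}\Big(u+\frac{d(1-u)}{1-u+d^2p}\Big).
$$

For $\bar c\in\mathbb R^d$ define the polynomial $Q_{\bar c}$ and its finite population version

$$
Q_{\bar c}(p)=\sum_{k=1}^dc_kp^{k-1},\qquad Q^K_{\bar c}(s/K)=\sum_{k=1}^dc_k\prod_{i=1}^{k-1}\frac{s-i}{K-i},\quad s\in[K].
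$$

**Proposition III.1 (Guarantee).** *Let $K\ge3$ and suppose that $Q^K_{\bar c}(s/K)>0$ for all $s\in[K]$. For $n\in[K]$ put*

$$
\phi_n=\min_{s\in[K]}\frac{Q^K_{\bar c}(s/K)}{g(s/K,n/K)},\qquad \psi_n=\min\{\phi_j:\ n\le j\le (n+d-1)\wedge K\}.
$$

*Then every admissible distribution satisfies*

$$
\lambda^*\ge\Big(1-\frac2K\Big)^{2d}\ \frac{\sum_{n=1}^K\psi_n}{\bar c\cdot\bar m}. \tag{2}
$$

Let $\bar\chi(p)=(p,p^2,\dots,p^d)$, so that $\bar c\cdot\bar\chi(p)=pQ_{\bar c}(p)$. Let $\mathcal M$ be the convex cone generated by $\{\bar\chi(p):0<p\le1\}$. Its interior $\mathcal M^\circ$ is nonempty, by the Vandermonde determinant. If the tasks are i.i.d. given some random variable $\Xi$, then $\bar m=\sum_{t\ge0}\mathbb E[\bar\chi(\mathbb P(B_1>t\mid\Xi))]\in\mathcal M$. This covers independent tasks, identical tasks, and a common job size with independent slowdowns.

The convention $m_d>K$ ties the unit of time to $K$, so we prescribe $\bar m$ only up to a scale factor. The *worst case threshold per server* is

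$$
\rho_K(\bar m)=\inf\Big\{\frac{\tau\lambda^*}K:\ \tau>0,\ \bar B\text{ is admissible with expected minima }\tau\bar m\Big\},
$$

with $\inf\emptyset=\infty$. Note that $\rho_K(t\bar m)=\rho_K(\bar m)/t$.

For $N\ge1$ let $\Delta=(\ln d)/N$ and $u_\ell=e^{-\ell\Delta}$, so that $u_0=1$ and $u_N=1/d$. Consider finitely supported weights $\mu_1,\dots,\mu_{N+1}:(0,1]\to[0,\infty)$ with

$$
d\sum_p\mu_\ell(p)\,p\,y(p,u_{\ell-1})^{d-1}\ge\Delta\quad(1\le\ell\le N),\qquad d\sum_p\mu_{N+1}(p)\,p\ge5. \tag{3}
$$

Let $\mathcal R_N$ be the set of all vectors $\bar r=\sum_{\ell,p}\mu_\ell(p)\bar\chi(p)$ obtained from such weights.

**Proposition III.2 (Construction).** *Fix $d\ge2$ and $N\ge1$. If $\bar m\in\mathcal R_N+\mathcal M^\circ$, then $\limsup_{K\to\infty}\rho_K(\bar m)\le1$. The distributions that show this have bounded, conditionally i.i.d. tasks.*

To state the first main result, let $\alpha\ge0$ and define

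$$
\Gamma_\alpha(K,d)=\inf\ \frac{\lambda^*}K\sum_{k=1}^d\Big(\frac kd\Big)^\alpha m_k,\qquad R(K,d)=\inf\ \frac{\lambda^*}{\lambda_{lb}},
$$

where both infima are over all admissible distributions. Thus $R(K,d)$ is the largest factor by which (1) can be multiplied. Let

$$
f_\alpha(u)=\frac1u\inf_{\theta\ge0}\int_0^1z^\alpha e^{\theta(u-z)}\,\mathrm dz,\qquad \kappa_\alpha=\int_0^1f_\alpha(u)\,\mathrm du .
$$

**Theorem III.3 (Sharp constants).** *Fix $\alpha\ge0$.*

*(i) Along any sequence with $d\to\infty$ and $K/d\to\infty$,*

$$
\liminf R(K,d)\ge\kappa_0,\qquad \liminf\Gamma_\alpha(K,d)\ge\kappa_\alpha .
$$

*(ii) Neither constant can be increased:*

$$
\limsup_{d\to\infty}\limsup_{K\to\infty}R(K,d)\le\kappa_0,\qquad \limsup_{d\to\infty}\limsup_{K\to\infty}\Gamma_\alpha(K,d)\le\kappa_\alpha .
$$

For the second main result, define, whenever $Q_{\bar c}\ge0$ on $[0,1]$,

$$
a_{\bar c}(u)=\inf_{0<p\le1}\frac{Q_{\bar c}(p)}{y(p,u)^{d-1}},\qquad J(\bar c)=\frac1d\int_{1/d}^1a_{\bar c}(u)\,\frac{\mathrm du}u .
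$$

The function $a_{\bar c}$ is nondecreasing on $[0,1]$. For $\bar m\in\mathcal M\setminus\{0\}$ let

$$
\Lambda(\bar m)=\sup\Big\{\frac{J(\bar c)}{\bar c\cdot\bar m}:\ Q_{\bar c}>0\text{ on }[0,1]\Big\}.
$$

**Theorem III.4 (The best bound from the expected minima).** *There are numbers $\epsilon_d$, depending only on $d$, with $\epsilon_d=O(\ln\ln d/\ln d)$ as $d\to\infty$, such that for every $d\ge2$ and every $\bar m\in\mathcal M^\circ$,*

$$
(1-\epsilon_d)\Lambda(\bar m)\le\liminf_{K\to\infty}\rho_K(\bar m)\le\limsup_{K\to\infty}\rho_K(\bar m)\le\Big(1+\frac5{\ln d}\Big)\Lambda(\bar m).
$$

*The first inequality holds for every $\bar m\in\mathcal M\setminus\{0\}$.*

### B. Intuition and discussion

**Intuition for the guarantee.** The argument of [1] bounds the work a job brings in the least favourable state. We use a further constraint. Fix a level $w$ in the free process, and let $u$ be the fraction of servers at or below it. Over time $u$ must fall from $1$ to $0$, so work has to be added throughout this range of $u$.

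Consider a job whose tasks are independently long with probability $p$ and negligible otherwise. If a long task reaches past $w$ from any server, the job lifts about $d\,p\,u\,y(p,u)^{d-1}$ servers past $w$. Each unit of its length contributes $pQ_{\bar c}(p)$ to $\bar c\cdot\bar m$. The cheapest way to lift one server past $w$ therefore costs $a_{\bar c}(u)/(ud)$, and $J(\bar c)$ is the integral of this price. The proof of Proposition III.1 uses similar prices as weights in a potential, and applies to arbitrary task sizes.

**Intuition for the construction.** To attain these prices, each value of $p$ must act only where it is cheapest. We give one class of jobs to each interval $[u_\ell,u_{\ell-1}]$, with sizes $L_1\gg L_2\gg\dots\gg L_N$. The workloads spread out over these scales, and almost all the levels that a job of class $\ell$ can reach have $u$ in the interval assigned to it. A last class, of size $1$, prevents individual servers from falling behind.

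**The special case of identical tasks.** The vector $\bar c=(1,0,\dots,0)$ has $a_{\bar c}\equiv1$. In the other direction, $a_{\bar c}(1)p^d\le pQ_{\bar c}(p)$ whenever $Q_{\bar c}\ge0$, and so

$$
a_{\bar c}(1)\,m_d\le\bar c\cdot\bar m\qquad(\bar m\in\mathcal M). \tag{4}
$$

Together these give $\ln d/(d\,m_1)\le\Lambda(\bar m)\le\ln d/(d\,m_d)$. If $m_1=m_d$, then $K\Lambda(\bar m)=\lambda_{lb}\ln d$.

**Example calculation.** Suppose that $m_k=m_1/k$, the profile of independent exponential tasks, and that $1\ll d\ll K$. Then $\lambda_{lb}\sim K/(m_1\ln d)$. Since $\sum_k(k/d)m_k=m_1$, Theorem III.3 with $\alpha=1$ gives $\lambda^*\ge(\kappa_1-o(1))K/m_1$, where $\kappa_1\approx0.56$. The guaranteed load no longer vanishes as $d$ grows.

Two auxiliary facts are needed below. Call $A\subset[n]^2$ an *upper set* if $(i,j)\in A$ and $(i,j)\le(i',j')\in[n]^2$ imply $(i',j')\in A$.

**Proposition III.5 (Sampling).** *Let $(I_1,\dots,I_h)$ and $(J_1,\dots,J_h)$ be independent uniform samples without replacement from $[n]$. For every upper set $A$,*

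$$
\mathbb P\big((I_k,J_k)\in A\text{ for all }k\le h\big)\le(|A|/n^2)^h .
$$

*Proof.* We use three results of Joag-Dev and Proschan [9]. A sample without replacement is negatively associated. A union of independent negatively associated families is negatively associated. For nonnegative nondecreasing functions of disjoint subfamilies of such a family, the expectation of the product is at most the product of the expectations. Apply the last result to the indicators of the events $(I_k,J_k)\in A$. ∎

**Proposition III.6 (Cost of the construction).** *If $Q_{\bar c}\ge0$ on $[0,1]$, then*

$$
\inf_{\bar r\in\mathcal R_N}\bar c\cdot\bar r\le J(\bar c)+\frac{5\,a_{\bar c}(0)}d+\frac{\Delta\,a_{\bar c}(1)}d. \tag{5}
$$

*Proof.* Take each $\mu_\ell$ to be a single atom giving equality in (3), and optimize its location. The infimum of $\bar c\cdot\bar r$ over these choices is $\frac\Delta d\sum_{\ell=0}^{N-1}a_{\bar c}(u_\ell)+\frac5da_{\bar c}(0)$. For $\ell\ge1$, monotonicity gives $\Delta a_{\bar c}(u_\ell)\le\int_{u_\ell}^{u_{\ell-1}}a_{\bar c}(u)\,\mathrm du/u$. ∎

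### C. Proofs of main results

**Proof of Proposition III.1.** Let $\gamma=(1-2/K)^{-2d}$. For $\bar x\in\mathbb Z_+^K$ with order statistics $x_{(1)}\le\dots\le x_{(K)}$, define $\Phi(\bar x)=\sum_n\psi_nx_{(n)}$. We will show that, for every $\bar x$,

$$
\mathbb E[\Phi(T\bar x)-\Phi(\bar x)]\le\gamma\,\bar c\cdot\bar m. \tag{6}
$$

This gives $\mathbb E[\min_iV_i(n)]\le n\gamma\,\bar c\cdot\bar m/\sum_j\psi_j$. Parts (c) and (a) of Proposition II.1 then yield (2).

*Step 1: decomposing the job.* Label the servers so that $x_1\le\dots\le x_K$. For an integer $w\ge0$, let $n(w)$ be the number of servers with $x_i\le w$, and let $k(w)$ be the number of those that belong to $G$. Then $\Phi(\bar x)=\sum_{w\ge0}\sum_{n>n(w)}\psi_n$. The job reduces $n(w)$ by $k(w)\le d$ if $w<M$, and leaves it unchanged otherwise. With $\phi_0=0$, the definition of $\psi_n$ gives

$$
\Phi(T\bar x)-\Phi(\bar x)\le\sum_{0\le w<M}k(w)\,\phi_{n(w)} .
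$$

Now shorten all tasks one unit at a time, and let $M_t=\min_{i\in G}(x_i+[B_i-t]^+)$. This sequence decreases from $M$ to $\min_{i\in G}x_i$ in steps of $0$ or $1$, and $k(w)=0$ below its final value. Therefore

$$
\Phi(T\bar x)-\Phi(\bar x)\le\sum_{t\ge0}Y_t,\qquad Y_t=k(M_{t+1})\,\phi_{n(M_{t+1})}\,\mathbf 1\{M_{t+1}<M_t\}. \tag{7}
$$

*Step 2: describing $Y_t$.* Condition on the order statistics $\bar b=(b_1\le\dots\le b_K)$ of $\bar B$. By exchangeability, the (server, size) pairs of the job are distributed as $(I_k,b_{J_k})$, $k\le d$, with $I$ and $J$ independent samples without replacement from $[K]$. We view $(I_k,J_k)$ as the cell in row $I_k$ and column $J_k$ of a $K\times K$ grid.

Fix $t$. Call a cell $(i,j)$ *long* if $b_j>t$ and *short* otherwise. Let $s$ be the number of long columns and let $p=s/K$. If $s=0$ then $Y_t=0$, so assume $s\ge1$.

Give a long cell the value $x_i+b_j-t-1$, which is at least $x_i$. List the long cells as $e_1,\dots,e_{Ks}$ in order of increasing value, breaking ties lexicographically. Let $w_r$ be the value of $e_r$, and put

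$$
n_r=n(w_r),\qquad u_r=n_r/K,\qquad y_r=y(p,u_r),\qquad z_r=y_r-r/K^2 .
$$

(In this proof $u_r$ is unrelated to the grid in (3).) The cells $e_1,\dots,e_r$ lie in the first $n_r$ rows.

Obtain $A_r$ from the grid by deleting $e_1,\dots,e_r$ and all short cells in the first $n_r$ rows. A cell that is coordinatewise below a deleted cell is also deleted, so $A_r$ is an upper set. It has $K^2z_r$ cells, of which $K^2pu_r-r$ lie in the first $n_r$ rows.

We have $M_{t+1}<M_t$ exactly when the job has a long cell and the least value of its long cells is smaller than $x_i$ for each of its short cells $(i,j)$. Equivalently, for some $r$, one cell of the job is $e_r$ and the other $d-1$ lie in $A_r$. In that case $M_{t+1}=w_r$, and $k(w_r)$ is one plus the number of those other cells that lie in the first $n_r$ rows.

*Step 3: bounding $Y_t$.* Once one or two cells of the job are fixed, the others are sampled in the same way from a grid with one or two rows and columns removed. The restriction of $A_r$ to that grid is an upper set with at most $K^2z_r$ cells. Proposition III.5 gives

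$$
\mathbb E[Y_t\mid\bar b]\le\gamma\sum_{r=1}^{Ks}\phi_{n_r}\frac d{K^2}\Big(z_r^{d-1}+(d-1)\big(pu_r-\tfrac r{K^2}\big)z_r^{d-2}\Big).
$$

Let $Z_r=z_r/y_r=1-r/(K^2y_r)\in[0,1]$, with $Z_0=1$, and let $\omega_r=d\,Z_r^{d-1}/(K^2y_r)$. Since $pu_r\le y_r$, we have $pu_r-r/K^2\le pu_rZ_r$. Hence

$$
\mathbb E[Y_t\mid\bar b]\le\gamma\sum_r\omega_r\,\phi_{n_r}\,y_r^{d-1}\,(1-u_r+d\,p\,u_r). \tag{8}
$$

The sequence $y_r$ is nonincreasing, so $Z_{r-1}-Z_r\ge1/(K^2y_r)$. Thus $\omega_r\le Z_{r-1}^d-Z_r^d$, and $\sum_r\omega_r\le1$. Also $\omega_r(1-u_r)\le\omega_ry_r\le d/K^2$, and there are $pK^2$ terms. Combining the two estimates,

$$
\sum_r\omega_r\,\frac{1-u_r+d^2p}{d^2p}\le1+\frac1d .
$$

It follows from (8) that

$$
\mathbb E[Y_t\mid\bar b]\le\gamma\,p\,(d+1)\max_r\ \phi_{n_r}y_r^{d-1}\,\frac{d(1-u_r)+d^2p\,u_r}{1-u_r+d^2p}\le\gamma\,p\max_r\phi_{n_r}g(p,u_r)\le\gamma\,p\,Q^K_{\bar c}(p).
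$$

Finally, $pQ^K_{\bar c}(p)=\sum_kc_k\,\mathbb P(B_1\wedge\dots\wedge B_k>t\mid\bar b)$. Taking expectations and summing over $t$ in (7) proves (6). ∎

**Proof of Proposition III.2.** Choose weights satisfying (3) whose vector $\bar r$ has $\bar m-\bar r\in\mathcal M^\circ$. Multiplying them by a number slightly larger than $1$, we may assume that the inequalities in (3) are strict. Constants below may depend on $d$ and on these weights, but not on $K$.

*Step 1: the scales and a profile.* For $(u,v)\in[0,1]^2$ let

$$
S_\ell(u,v)=d\sum_p\mu_\ell(p)\,p\,\big(1-(1-p)u-pv\big)^{d-1}.
$$

This function is continuous, nonnegative and nonincreasing in each variable. We have $S_\ell(u_{\ell-1},0)>\Delta$ for $\ell\le N$, and $(1-1/d)^{d-1}>1/e$. So we can fix $\eta\in(0,\frac1{4d})$ such that

$$
(1-\eta)(1-d\eta)\,S_\ell(u,v)\ge\Delta\quad\text{whenever }\ell\le N,\ u\le u_{\ell-1}+2\eta,\ v\le3\eta, \tag{9}
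$$

$$
(1-1/d-2\eta)^{d-1}\ge1/e. \tag{10}
$$

We now define a nondecreasing Lipschitz function $U:\mathbb R\to(0,1]$. Put $L_{N+1}=1$, $h_N=0$, and $U(s)=e^s/d$ for $s\le0$. For $\ell=N,\dots,1$ in turn, choose a positive integer $L_\ell$ so large that $U(h_\ell-\eta L_\ell)\le\eta$. Then set $h_{\ell-1}=h_\ell+(1-\eta)L_\ell$, and let $\ln U$ rise linearly from $\ln u_\ell$ to $\ln u_{\ell-1}$ on $[h_\ell,h_{\ell-1}]$. Finally, put $U=1$ on $[h_0,\infty)$. Define

$$
F(u,\bar v)=\sum_{\ell=1}^{N+1}\frac{u-v_\ell}{L_\ell}\,S_\ell(u,v_\ell).
$$

*Claim.* There is a constant $C$ with the following property. Let $U$ be differentiable at $s$, let $\sigma,\beta\in[0,\eta]$, and let $0\le v_\ell\le u\le1$ satisfy

$$
|u-U(s)-\sigma|\le\beta,\qquad v_\ell\le U(s-L_\ell)+\sigma+\beta\quad\text{for all }\ell .
$$

Then $F(u,\bar v)\ge U'(s)-C\beta$.

To prove the claim, note that every term of $F$ is nonnegative, which settles the case $s>h_0$. Also $u-v_\ell\ge U(s)-U(s-L_\ell)-2\beta$, and $S_\ell$ is bounded. It therefore suffices to find one $\ell$ with

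$$
\big(U(s)-U(s-L_\ell)\big)\,S_\ell(u,v_\ell)/L_\ell\ge U'(s). \tag{11}
$$

For $s<0$ take $\ell=N+1$. Here $v_\ell\le u\le1/d+2\eta$, so $S_\ell\ge5/e$ by (3) and (10). Since $(1-1/e)\,5/e>1$ and $U'(s)=U(s)$, (11) holds.

For $h_\ell<s<h_{\ell-1}$ we have $U(s-L_\ell)\le\eta\le d\eta\,U(s)$, $v_\ell\le3\eta$ and $u\le u_{\ell-1}+2\eta$. By (9), the left side of (11) is at least $U(s)\Delta/((1-\eta)L_\ell)=U'(s)$. This proves the claim.

*Step 2: a preliminary distribution.* Fix $\pi\in(0,1]$ with $\pi\sum_{\ell,p}\mu_\ell(p)/L_\ell\le1/2$. A job has type $(\ell,p)$ with probability $\pi\mu_\ell(p)/L_\ell$. Its sizes are then i.i.d., equal to $L_\ell$ with probability $p$ and to $0$ otherwise. With the remaining probability the job is *null*, meaning that all its sizes are $0$. The expected minima are $\pi\bar r$.

Let $\bar V$ be the free process for these jobs. Put $t_n=\pi n/K$, $n_K=\lceil K^{1.1}\rceil$ and $\delta=K^{-1/3}$. Steps 3 and 4 show that, as $K\to\infty$,

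$$
\mathbb E[\min_iV_i(n_K)]\ge(1-o(1))\,t_{n_K}. \tag{12}
$$

*Step 3: the bulk of the servers advances.* For $w\in\mathbb Z$, let $X_w(n)$ be the fraction of servers with $V_i(n)\le w$. A job of type $(\ell,p)$ lifts a chosen server past $w$ exactly when that server lies in $(w-L_\ell,w]$, its task has size $L_\ell$, and $V_j+B_j>w$ for every other chosen $j$. Sampling $d$ servers with and without replacement differ by at most $d^2/K$ in total variation. Hence, uniformly in $w$ and in the state,

$$
\mathbb E[X_w(n+1)-X_w(n)\mid\bar V(n)]=-\frac\pi KF\big(X_w(n),(X_{w-L_\ell}(n))_\ell\big)+O(K^{-2}). \tag{13}
$$

The leading term is the usual mean field drift for this model; compare [5], [10].

Write the Doob decomposition as $X_w=\hat X_w+\xi_w$, where $\xi_w$ is a martingale starting at $0$. The process $\hat X_w$ is nonincreasing, and the increments of $\xi_w$ are at most $d/K$ in absolute value. Up to time $n_K$, $\xi_w$ vanishes unless $0\le w\le n_K\max_\ell L_\ell$. By Azuma's inequality and a union bound, the event

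$$
\Omega=\{|\xi_w(n)|\le\delta\text{ for all }w\text{ and all }n\le n_K\}
$$

has probability tending to $1$.

Let $\sigma_n=(3C+1)\delta\,t_n$, and note that $\sigma_{n_K}\to0$. We show by induction that, for large $K$, on $\Omega$,

$$
\hat X_w(n)\le U(w+h_0-t_n)+\sigma_n\qquad\text{for all }w\text{ and all }n\le n_K. \tag{14}
$$

At $n=0$, the left side is $0$ for $w<0$ and the right side is $1$ for $w\ge0$. Assume (14) at a time $n<n_K$, fix $w$, and let $s=w+h_0-t_n$.

If $\hat X_w(n)\le U(s)+\sigma_n-\delta$, then (14) holds at time $n+1$, because $U(s)-U(s-\pi/K)=O(1/K)\le\delta$.

Otherwise $|X_w(n)-U(s)-\sigma_n|\le2\delta$. Also $X_{w-L_\ell}(n)\le U(s-L_\ell)+\sigma_n+\delta$ for each $\ell$, by the induction hypothesis. Choose a point of differentiability $s'\in(s-\pi/K,s)$ with $\frac\pi KU'(s')\ge U(s)-U(s-\pi/K)$. Since $U$ is Lipschitz, the claim applies at $s'$ with $\sigma=\sigma_n$ and $\beta=3\delta$. By (13),

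$$
\hat X_w(n+1)\le U(s)+\sigma_n-\frac\pi K\big(U'(s')-3C\delta\big)+O(K^{-2})\le U(s-\pi/K)+\sigma_{n+1}.
$$

This proves (14).

*Step 4: no server is left behind.* Let $\zeta$ be the first $n$ at which more than a fraction $1/d+\eta$ of the servers have $V_i(n)\le t_n-h_0$. Since $U(0)=1/d$, (14) shows that $\mathbb P(\zeta>n_K)\to1$.

Fix a server $i$ and let $D_n=t_n-h_0-V_i(n)$. Suppose that $n<\zeta$ and $D_n\ge0$. Workloads are integers, so $V_i$ rises by $1$ if the next job is of class $N+1$, gives $i$ a task of size $1$, and chooses its other $d-1$ servers strictly above $t_n-h_0$. By (3) and (10), this has probability at least $5\pi/(eK)$ for large $K$. Consequently

$$
\mathbb E[e^{D_{n+1}}\mid\bar V(0),\dots,\bar V(n)]\le e^{D_n}e^{\pi/K}\Big(1-\frac{5\pi}{eK}\Big(1-\frac1e\Big)\Big)\le e^{D_n}.
$$

If $D_n<0$, then $e^{D_{n+1}}\le e^{D_n}+1$. Thus $\mathbb E[e^{D_{n_K\wedge\zeta}}]\le1+n_K$. Markov's inequality and a union bound over $i$ give

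$$
\mathbb P\big(\zeta>n_K,\ \min_iV_i(n_K)<t_{n_K}-h_0-3\ln K\big)\le(1+n_K)K^{-2}\to0 .
$$

Since $\bar V\ge0$ and $t_{n_K}/\ln K\to\infty$, (12) follows.

*Step 5: matching the expected minima.* Given $K$, choose an integer $\tau$ so large that $\tau\pi m_d>K$ and

$$
\pi(\bar m-\bar r)-\tau^{-1}(1,\dots,1)\in\mathcal M .
$$

Write this vector as a finite sum $\sum_j\nu_j\bar\chi(p_j)$ with $\nu_j\ge0$, and take a positive integer $L\ge2\sum_j\nu_j$. For each $j$, move probability $\nu_j/L$ from the null jobs to a new type with i.i.d. sizes, equal to $L$ with probability $p_j$ and to $0$ otherwise. Then multiply all sizes by $\tau$ and add $1$ to each.

The resulting distribution is admissible, bounded and conditionally i.i.d. Its expected minima are exactly $\tau\pi\bar m$. By monotonicity, its free process dominates $\tau\bar V$. Proposition II.1(b) and (12) give $\lambda^*\le(1+o(1))K/(\tau\pi)$, so $\rho_K(\bar m)\le1+o(1)$. ∎

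**Proof of Theorem III.3.** The $m_k$ are nonincreasing and $\sum_jjP_j=d^2/K$. The denominator in (1) therefore lies between $(1-d/K)\sum_km_k$ and $\sum_km_k$. This gives

$$
(1-d/K)\,\Gamma_0(K,d)\le R(K,d)\le\Gamma_0(K,d),
$$

so it suffices to treat $\Gamma_\alpha$. Let $c_k=(k/d)^\alpha$.

**Proof of (i).** We have $Q^K_{\bar c}\ge c_1=d^{-\alpha}>0$, so Proposition III.1 applies. We first show that

$$
n/K\to u\in(0,1)\quad\Longrightarrow\quad\liminf\phi_n\ge f_\alpha(u). \tag{15}
$$

Let $p=s/K=1-q$ attain the minimum that defines $\phi_n$. Passing to subsequences, we may assume that $qd$ converges in $[0,\infty]$, and that either $q>1/4$ throughout or $q\le1/4$ throughout.

If $q>1/4$, then $g(p,n/K)\le(d+1)^2(1-\frac n{4K})^{d-1}$ is exponentially small in $d$. Hence $\phi_n\to\infty$.

If $q\le1/4$, put $q'=qK/(K-d)$, which is eventually at most $2q$. Then $(s-i)/(K-i)\ge1-q'\ge1/2$ for $i<d$. Therefore

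$$
Q^K_{\bar c}(p)\ge\sum_{k=1}^d(k/d)^\alpha(1-q')^{k-1},\qquad g(p,n/K)=(1+o(1))\,ud\,(1-qn/K)^{d-1}.
$$

If $qd\to\theta<\infty$, the ratio of the two right sides tends to $u^{-1}\int_0^1z^\alpha e^{\theta(u-z)}\,\mathrm dz\ge f_\alpha(u)$.

If $qd\to\infty$, use $1-q'\ge e^{-4q}$. The terms with $k\le ud/8$ show that $Q^K_{\bar c}(p)$ is at least a positive constant times $d\,e^{-uqd/2}$. Since $(1-qn/K)^{d-1}\le e^{-(1-o(1))uqd}$, we again have $\phi_n\to\infty$. This proves (15).

Because $d/K\to0$, (15) implies $\liminf\psi_{\lceil uK\rceil}\ge f_\alpha(u)$ for every $u\in(0,1)$. By Fatou's lemma,

$$
\liminf\frac1K\sum_n\psi_n=\liminf\int_0^1\psi_{\lceil uK\rceil}\,\mathrm du\ge\kappa_\alpha .
$$

As $(1-2/K)^{2d}\to1$, part (i) follows from (2). ∎

**Proof of (ii).** Fix $d$. Proposition III.2 gives $\limsup_K\Gamma_\alpha(K,d)\le\bar c\cdot\bar m$ for every $\bar m\in\mathcal R_N+\mathcal M^\circ$. Take the infimum over $\bar m$, apply (5), and let $N\to\infty$. Since $a_{\bar c}(0)=c_1\le1$,

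$$
\limsup_{K\to\infty}\Gamma_\alpha(K,d)\le\int_{1/d}^1\frac{a_{\bar c}(u)}{ud}\,\mathrm du+\frac5d .
$$

For $u>1/d$, the choice $p=1-1/(ud)$ has $Q_{\bar c}(p)\le ud$ and $y(p,u)^{d-1}\ge1/e$. So the integrand is at most $e$.

For fixed $u$ and $\theta\ge0$, the choice $p=1-\theta/d$ shows that the upper limit of the integrand as $d\to\infty$ is at most $u^{-1}\int_0^1z^\alpha e^{\theta(u-z)}\,\mathrm dz$. It is therefore at most $f_\alpha(u)$. The reverse Fatou lemma completes the proof. ∎

**Proof of Theorem III.4.**

**Proof of the lower bound.** We may take $\epsilon_d=1$ for $d$ below any absolute constant, so assume that $d$ is large. Let $\epsilon=4\ln\ln d/\ln d\le1/3$ and $u_*=d^{-1/(1+\epsilon)}$. Then $u_*d\ge(\ln d)^3$, and so $\epsilon u_*d\ge3(\ln d)^2$. We claim that

$$
g(p,u)\le(d+1)(1+\epsilon)\,u\,y(p,u^{1+\epsilon})^{d-1}\qquad(0<p\le1,\ u_*\le u\le1). \tag{16}
$$

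Write $x=1-u$ and

$$
g(p,u)=(d+1)\,u\,y(p,u)^{d-1}(1+E),\qquad E=\frac{xd}{u(x+d^2p)} .
$$

If $E\le\epsilon$, then (16) holds because $y(p,u)\le y(p,u^{1+\epsilon})$.

Otherwise $\epsilon<E\le x/(p\,u_*d)$, which forces $p\le x/2$. Then $1-p\ge1/2$ and $y(p,u)\le3x/2$. By concavity, $u-u^{1+\epsilon}\ge\epsilon ux$. Hence

$$
\frac{y(p,u^{1+\epsilon})}{y(p,u)}\ge1+\frac{\epsilon u}3\ge1+\frac{(\ln d)^2}d .
$$

For large $d$, the $(d-1)$st power of the right side exceeds $1+d^2$, whereas $E\le d/u\le d^2$. This proves (16).

Now fix $d$ and a vector $\bar c$ with $Q_{\bar c}>0$ on $[0,1]$. As $K\to\infty$, $Q^K_{\bar c}(s/K)/Q_{\bar c}(s/K)\to1$ uniformly in $s$. By (16) and the monotonicity of $a_{\bar c}$, uniformly over $n\ge u_*K$,

$$
\psi_n\ge(1-o(1))\,\frac{a_{\bar c}\big((n/K)^{1+\epsilon}\big)}{(d+1)(1+\epsilon)\,n/K}.
$$

Taking Riemann sums, and changing variables from $u$ to $u^{1+\epsilon}$, we obtain

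$$
\liminf_{K\to\infty}\frac1K\sum_n\psi_n\ge\frac1{(d+1)(1+\epsilon)}\int_{u_*}^1a_{\bar c}(u^{1+\epsilon})\,\frac{\mathrm du}u=\frac{d\,J(\bar c)}{(d+1)(1+\epsilon)^2}.
$$

Apply (2) and take the supremum over $\bar c$. The lower bound follows with $1-\epsilon_d=\frac d{d+1}(1+\epsilon)^{-2}$. ∎

**Proof of the upper bound.** Fix $\bar m\in\mathcal M^\circ$ and $N$. The constraints (3) are linear and are preserved when weight is added. So $\mathcal R_N$ is a nonempty convex set with $\mathcal R_N+\mathcal M\subset\mathcal R_N$. The set $\mathcal R_N+\mathcal M^\circ$ is open and convex, and its closure contains $\mathcal R_N$.

Suppose that $t>0$ and $t\bar m\notin\mathcal R_N+\mathcal M^\circ$. By the separation theorem, there is $\bar c\ne0$ with

$$
t\,\bar c\cdot\bar m\le\inf_{\bar r\in\mathcal R_N}\bar c\cdot\bar r .
$$

The infimum is finite, so $\bar c$ is nonnegative on $\mathcal M$. Thus $Q_{\bar c}\ge0$ on $[0,1]$, and $\bar c\cdot\bar m>0$ because $\bar m$ is an interior point.

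Increasing $c_1$ by a positive amount that tends to zero shows that $J(\bar c)\le\Lambda(\bar m)\,\bar c\cdot\bar m$. Monotonicity of $a_{\bar c}$ gives $a_{\bar c}(0)/d\le J(\bar c)/\ln d$. Substituting these bounds and (4) into (5), and dividing by $\bar c\cdot\bar m$, we find

$$
t\le\Big(1+\frac5{\ln d}\Big)\Lambda(\bar m)+\frac{\ln d}{N\,d\,m_d}.
$$

Every $t$ larger than the right side therefore has $t\bar m\in\mathcal R_N+\mathcal M^\circ$. For such $t$, Proposition III.2 gives $\limsup_K\rho_K(\bar m)\le t$. Letting $N\to\infty$ completes the proof. ∎

## IV. Numerical evaluation

The decimal values of the constants come from numerical quadrature and are not used in the proofs.

The integral that defines $f_\alpha(u)$ is convex in $\theta$, and its minimum is at $\theta=0$ when $u\ge(\alpha+1)/(\alpha+2)$. In particular,

$$
\kappa_0=\ln2+\int_0^{1/2}f_0(u)\,\mathrm du .
$$

For $u<1/2$ the minimizer solves $u=1/\theta-1/(e^\theta-1)$, which gives the following values.

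| $u$ | $0^+$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.35 | 0.40 | 0.45 | 0.50 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $f_0(u)$ | 2.718 | 2.718 | 2.718 | 2.715 | 2.698 | 2.658 | 2.589 | 2.487 | 2.353 | 2.189 | 2.000 |

Simpson's rule gives $1.275$ for the integral, so $\kappa_0\approx1.968$. Similarly, $\kappa_1=\frac12\ln\frac32+\int_0^{2/3}f_1(u)\,\mathrm du\approx0.56$.
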